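# Sublinear quantum algorithms for writing down separating hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum computer can train a constant-margin linear classifier on $n$ points in $\mathbb R^d$ in time $\tilde O(\sqrt n+\sqrt d)$, but it returns a weighted list of pointers into the data. We ask what it costs to write the hyperplane down. We show that finding an explicit hyperplane of margin $\rho$ has quantum complexity $\tilde\Theta(\sqrt n+\sqrt d+\rho^2d)$, whereas the classical complexity is $\tilde\Theta(n+d)$ even for $\rho=0$. The quadratic speedup in $d$ therefore survives up to margin $d^{-1/4}$ and disappears at constant margin. We also determine the cost of writing down a trained classifier as a function of both the original and the target margin, and we prove matching bounds for polynomial kernels. Finally, we show that the known linear-in-$d$ quantum lower bound for ridge regression is caused by the norm constraint on the output. For constant accuracy, an explicit predictor of norm at most $B$ costs $\tilde\Theta(\sqrt d+d/B^2)$ queries.

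## 1 Introduction

**Motivations.** Let $X\in\mathbb R^{n\times d}$ have rows $X_1,\dots,X_n$ in the Euclidean unit ball $\mathbb B_d$, with the labels absorbed into the signs of the rows. The *margin* of a nonzero vector $v$ is
$$\operatorname{mar}(v)=\min_{i\in[n]}X_iv/\|v\|,$$
and $v$ *separates* the data if $\operatorname{mar}(v)>0$. The margin of the data is $\max_v\operatorname{mar}(v)$.

For constant accuracy, Clarkson, Hazan and Woodruff [CHW12] find a near-optimal classifier with $\tilde O(n+d)$ queries to the entries of $X$. Li, Chakrabarti and Wu [LCW19] reduce this to $\tilde O(\sqrt n+\sqrt d)$ with coherent queries. Their algorithm has no time to print $d$ numbers, so its answer has the following form.

**Succinct output:** indices $i_1,\dots,i_T$ and weights $\lambda_1,\dots,\lambda_T\ge0$, representing $w=\sum_t\lambda_tX_{i_t}$. We call this a *succinct classifier of margin $\gamma$* if $\|w\|\le1$ and $X_iw\ge\gamma$ for all $i$.

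Every coordinate of $w$ requires new queries, so this answer is of no use to someone who lacks the training set. The classical algorithm has no such drawback, because it can afford the following form.

**Explicit output:** the list of the nonzero coordinates of a vector $v$, with their values.

Does the quantum speedup survive if the output must be explicit? One might expect not. Even a single data point $z/\sqrt d$ with $z\in\{\pm1\}^d$ has an optimal classifier that encodes $d$ input bits. However, a separating hyperplane need not be close to the optimal one. The question is how much margin a given number of queries can buy.

**Contributions.** We answer this question up to polylogarithmic factors.

**Theorem 1 (Main theorem).** *Fix a constant $\gamma\in(0,1/2]$, and let $n,d\ge2/\gamma^2$ and $0\le\rho\le\gamma/2$. For data of margin at least $\gamma$, finding an explicit $v$ with $\operatorname{mar}(v)>\rho$ has quantum query and time complexity*
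$$\tilde\Theta\big(\sqrt n+\sqrt d+\rho^2d\big).$$
*The algorithm uses no quantum random access memory (QRAM). Classically, $\Omega(n+d)$ queries are needed even for $\rho=0$.*

At $\rho=d^{-1/4}$ the output has $\tilde O(\sqrt d)$ nonzero coordinates. It may be almost orthogonal to the optimal classifier, and it still classifies every training point correctly.

The step from succinct to explicit output can be characterized in all parameters.

**Theorem 2.** *Let $0\le\rho<\gamma\le1/2$, put $\kappa=1/(\gamma^2-\rho^2)$, and let $n,d\ge\kappa$. Given a succinct classifier of margin $\gamma$, finding an explicit $v$ with $\operatorname{mar}(v)>\rho$ has quantum query complexity*
$$\tilde\Theta\Big(\kappa\sqrt d+\frac{\rho^2}{\gamma^2}\sqrt\kappa\,d\Big).\tag{1}$$

For $\rho\le\gamma/2$, this is $\sqrt d/\gamma^2+\rho^2d/\gamma^3$. For $\rho=\gamma-\epsilon\ge\gamma/2$, it is $d/\sqrt{\gamma\epsilon}$. The lower bound loses no logarithmic factor. It holds for every encoding that determines $v$ without access to $X$, and it also holds when no succinct classifier is supplied. For $\rho\le\gamma/2$, the worst-case sparsity of our output is optimal up to a factor $O(\sqrt{\log n})$ (Proposition 2).

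**Applications to kernels and ridge regression.** For the polynomial kernel of constant degree $q$, writing down a classifier of margin $\rho$ costs $\tilde\Theta(\sqrt d+\rho^{2/q}d)$ queries (Section 4.1).

For ridge regression, Chen and de Wolf [CW23] proved that finding an $\epsilon$-minimizer in the unit ball takes $\Omega(d/\epsilon)$ quantum queries. We keep the same benchmark loss but allow the explicit output to have norm $B\ge2$. The term linear in $d$ then becomes $\tilde\Theta(d/(\epsilon B^2))$, and the remaining cost is $\tilde O(\sqrt d\,\mathrm{poly}(1/\epsilon))$ (Section 4.2).

**Related works.**

- The closest results are [LCW19] and its sequel [LWCW21], which finds a succinct classifier in time $\tilde O(\sqrt n/\epsilon^4+\sqrt d/\epsilon^7)$. The variants in [LCW19] that maintain the vector explicitly take time linear in $d$. Their best coefficient of $d$ is $\kappa$ (Corollary 3 there), which we lower to the optimal $(\rho/\gamma)^2\sqrt\kappa$. The $\Omega(\sqrt d)$ lower bound of [LCW19] inspects the coordinates of the answer for free, so it concerns explicit outputs. Theorem 2 raises it to $\Omega(d)$.

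- There are other ways to detach a classifier from its data. The clipped $\ell^2$-sampling estimator of [CHW12] is short, but it is not a linear function. A few random projections of $w$ [AV06] describe a dense vector with margin about $d^{-1/2}$. Tomography [ACGN23] and multivariate mean estimation [CHJ22] approximate a vector in norm from state-preparation or whole-vector oracles. Drawing $k$ samples from the state $|w\rangle$ costs $\Theta(\sqrt{kd})$ entry queries in the worst case [Ham22], which is $d^{3/4}$ for the $\sqrt d$ coordinates that a separator may need.

- Our rounding rule is classical. It is the quantizer of Alistarh et al. [AGLTV17], who bounded its variance and sparsity. Randomized rounding of classifiers also appears in [GSMY13, GKL20]. Our contribution is to compute this rounding without reading the vector, and to prove that no quantum algorithm achieves a better trade-off.

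- Other work on halfspaces uses different models: whole data points per query [KWS16], $\ell^1$-regularized linear programs [SA19], matrix-vector products [KOS26], or oracles for the target function [KNW26].

## 2 Preliminaries

**Quantum oracle.** The data are accessed through $O_X|i\rangle|j\rangle|z\rangle=|i\rangle|j\rangle|z\oplus X_{ij}\rangle$. We assume $n,d\ge2$, and we write $\|v\|_0$ for the number of nonzero coordinates of $v$.

**Quantum complexity measure.** Time counts queries, gates and classical operations. In time bounds we follow [LCW19, CW23] in carrying real numbers to polylogarithmically many bits and neglecting the resulting error. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including inverse failure probabilities. The complexity of a problem refers to success probability $3/5$.

A procedure has *average cost* $\tilde O(C)$ if, outside an event of any prescribed probability $\delta$, it is correct and its cost is bounded by a random variable of mean $\tilde O(C)$. Such procedures compose by a union bound. Stopping the whole algorithm at 100 times the total mean gives a worst-case bound and loses at most $1/100$ in success probability.

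**Amplitude amplification and estimation.** Suppose that a unitary raises a flag with probability $a$. Amplitude amplification samples its output conditioned on the flag with $\tilde O(1/\sqrt a)$ calls. Amplitude estimation, boosted by taking medians, finds $a$ within $2\pi\sqrt a/M+\pi^2/M^2$ with $\tilde O(M)$ calls [BHMT02, Theorems 3 and 12]. For $0<\beta\le1$ this has two consequences.

- **(E1)** With $\tilde O(1/\sqrt\beta)$ calls we obtain $\hat a$ with $|\hat a-a|\le(a+\beta)/4$.
- **(E2)** With $\tilde O(\sqrt{a+\beta}/\beta)$ calls we obtain $a$ within $\beta$, without knowing $a$ in advance.

For (E1), use $2\pi\sqrt a/M\le a/4+4\pi^2/M^2$. For (E2), run (E1) and then take $M=\Theta(\sqrt{\hat a+\beta}/\beta)$.

**Training.** We use the following result as a black box.

**Proposition 1** ([LCW19, Theorems 1 and 4]; [LWCW21, Theorem 3]). *Let the data have margin at least $\gamma$, and let $0<\epsilon<\gamma$. With probability at least $2/3$, a quantum algorithm running in time $\tilde O(\sqrt n/\epsilon^4+\sqrt d/\epsilon^7)$ without QRAM returns a succinct classifier of margin $\gamma-\epsilon$ with $T=O(\epsilon^{-2}\log n)$.*

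The weights are nonnegative because the output is an average of positively scaled sums of rows. Every succinct classifier of margin $\gamma$ has small total weight. Indeed $\gamma\sum_t\lambda_t\le\sum_t\lambda_tX_{i_t}w=\|w\|^2\le 1$, so
$$\sum_t\lambda_t\le1/\gamma.\tag{2}$$

## 3 Linear classification

### 3.1 Techniques

**Randomized rounding.** Let $r$ be an even integer, always of logarithmic size and large enough for the union bounds that we take. A *dither* is a sequence $U_1,\dots,U_d$ of $r$-wise independent uniform variables in $(0,1)$. For a mesh $h>0$, define
$$R_h(w)_j=h\,\operatorname{sgn}(w_j)\,\big\lceil |w_j|/h-U_j\big\rceil.\tag{3}$$
This moves $w_j$ to an adjacent multiple of $h$. The result is nonzero exactly when $|w_j|>hU_j$. The total error can be far longer than $w$, yet it is small in every fixed direction.

**Lemma 1.** *Let $w\in\mathbb R^d$ and $v=R_h(w)$.*

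*(a) For every fixed $x\in\mathbb B_d$, $\Pr\big[|\langle x,v-w\rangle|\ge h\sqrt r\,\big]\le2^{1-r}$.*

*(b) $\mathbb E\|v-w\|^2\le\min\{h^2d,\ h\sqrt d\,\|w\|\}$.*

*(c) $\mathbb E\|v\|_0\le\sqrt d\,\|w\|/h$.*

*Proof.* Let $f$ be the fractional part of $|w_j|/h$. Then $v_j-w_j$ has mean zero, lies in an interval of length $h$, and has variance $h^2f(1-f)\le\min\{h^2,h|w_j|\}$. Also $\Pr[v_j\ne0]\le|w_j|/h$. Summing over $j$ gives (b) and (c), as in [AGLTV17].

For a fully independent dither, Hoeffding's inequality gives $\Pr[|\langle x,v-w\rangle|\ge t]\le2e^{-2t^2/h^2}$. Integrating,
$$\mathbb E\langle x,v-w\rangle^r\le2\,(r/2)!\,(h^2/2)^{r/2}\le2\,(rh^2/4)^{r/2}.$$
This moment is the same under $r$-wise independence, and Markov's inequality gives (a). ∎

**Drawing the dither first.** Among the roughly $ud$ coordinates with $U_j\approx u$, only those with $|w_j|\gtrsim hu$ survive the rounding. For a unit vector there are $O(1/(h^2u))$ such coordinates in expectation. Quantum search finds them at cost $\sqrt{ud\cdot1/(h^2u)}=\sqrt d/h$, independently of $u$. Thus the rounding costs no more than the bound on its output size in Lemma 1(c).

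**Exact rounding from inexact estimates.** The coordinates of $w=\sum_t\lambda_tX_{i_t}$ are cheaper to estimate than to compute. However, a bias of order $h$ in every coordinate would destroy Lemma 1(a). We therefore refine each estimate until it determines the value in (3) exactly. Only an $O(u)$ fraction of the coordinates needs precision $hu$, and the price of quantum estimation grows only as $1/u$. So each level of precision has the same cost.

### 3.2 Quantum speedup for randomized rounding

**Theorem 3.** *Let $w\in\mathbb B_d$ be given by an oracle for its coordinates, and let $0<h\le1$. Algorithm 1 outputs $R_h(w)$ explicitly at average cost $\tilde O(\sqrt d/h)$, in both oracle calls and time, without QRAM.*

Let $F$ be the power of two with $d\le F<2d$, and write $I(u)=\{j\in[d]:U_j\le u\}$.

> **Algorithm 1: Rounding a vector given by an oracle.**
>
> 1. Draw the dither of Lemma 2.
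> 2. For $k=0,\dots,\log_2F-1$, use Lemma 3 to find every $j\in I(2^{-k})$ with $|w_j|>h2^{-k-1}$.
> 3. Read $w_j$ for every $j$ found and every $j\in I(1/F)$. Output the nonzero values of (3).

#### 3.2.1 Listing the coordinates with small dither

We cannot afford to draw $d$ random numbers and sort them. A *list of length $N$ for a set $S\subseteq[d]$* is a map $[N]\to S\cup\{\text{blank}\}$ that hits each element of $S$ exactly once. We require that it can be evaluated coherently in time $\tilde O(1)$, without queries.

**Lemma 2.** *There is a dither for which each $U_j$ is computable in time $\tilde O(1)$ and the following holds. Outside an event of probability $2^{1-r}$, each set $I(u)$ with $0<u\le1$ has a list of length at most $4rud+|I(u)|$. This bound has mean $\tilde O(ud)$.*

*Proof.* Identify the field of order $F$ with $\{0,\dots,F-1\}$, and $[d]$ with a subset of it. Let $f_1,f_2,\dots$ be independent uniformly random polynomials of degree less than $r$. Put
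$$U_j=\sum_{a\ge1}f_a(j)F^{-a}.$$
These variables are uniform and $r$-wise independent. Only the digits within the working precision are ever generated.

The polynomial $f_1$ is constant with probability $F^{1-r}\le2^{1-r}$. Suppose it is not. Every $j\in I(u)$ is a root of $f_1-y$ for some $y\le uF$. Index the list by pairs $(y,s)$ with $y\le uF$ and $s\in[r]$. The entry is the $s$-th smallest root of $f_1-y$ if that root exists and belongs to $I(u)$, and is blank otherwise. In characteristic two, roots can be found deterministically in time $\mathrm{poly}(r,\log F)$ [Ber70].

If $uF\ge1$, the length is at most $2ruF\le4rud$. If $uF<1$, compute the at most $r$ entries classically and discard the blanks. ∎

#### 3.2.2 Estimating many probabilities

The next lemma extends the coupon-collector method for finding all marked items (see [AGN24]).

**Lemma 3.** *Suppose that a unitary, given $j\in[N]$, raises a flag with probability $p_j$. Let $P=\sum_jp_j$ and $0<\beta\le1$. Without knowing $P$, one can output an explicit $\tilde p$ with $\|\tilde p-p\|_\infty\le\beta$ at cost*
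$$\tilde O\big(\sqrt{N/\beta}+\sqrt{NP}/\beta\big),$$
*outside an event of any prescribed probability. In particular, all $K$ marked entries of a list can be found at cost $\tilde O(\sqrt{N(K+1)})$.*

*Proof.* On the uniform superposition over $j$, the flag has probability $P/N$. Apply (E1) with parameter $\beta/N$. At cost $\tilde O(\sqrt{N/\beta})$ this gives $\hat P$ with $|\hat P-P|\le(P+\beta)/4$. If $\hat P<\beta/2$, then $P<\beta$ and we output zero.

Otherwise $P\ge\beta/5$ and $\hat P+\beta=\Theta(P)$. Use amplitude amplification to draw $\tilde O(P/\beta)$ samples from the distribution $p_j/P$, each at cost $\tilde O(\sqrt{N/P})$. With high probability, the set $J$ of sampled indices contains every $j$ with $p_j\ge\beta$.

Set $\tilde p_j=0$ outside $J$, and use (E2) for each $j\in J$. Since $|J|\le N$ and $|J|\beta=\tilde O(P)$, the cost of this step is, up to logarithms,
$$\sum_{j\in J}\frac{\sqrt{p_j+\beta}}\beta\le\frac{\sqrt{|J|(P+|J|\beta)}}\beta=\tilde O\Big(\frac{\sqrt{NP}}\beta\Big).$$
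For the last claim, take $p_j\in\{0,1\}$ and $\beta=1/3$. ∎

#### 3.2.3 Proof of Theorem 3

Suppose $R_h(w)_j\ne0$ and $j\notin I(1/F)$. Then $2^{-k-1}<U_j\le2^{-k}$ for some $k$ in step 2, and $|w_j|>hU_j>h2^{-k-1}$. So $j$ is found, and the output is correct.

In round $k$, let $N_k$ be the length bound of Lemma 2 and let $K_k$ be the number of marked entries. At most $4^{k+1}/h^2$ coordinates of $w$ exceed $h2^{-k-1}$ in absolute value. Each lies in $I(2^{-k})$ with probability $2^{-k}$, so $\mathbb EK_k\le2^{k+2}/h^2$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{N_k(K_k+1)}\le\sqrt{\mathbb EN_k\cdot\mathbb E(K_k+1)}=\tilde O(\sqrt d/h).$$
There are $O(\log d)$ rounds. Step 3 reads only the indices already found and $O(r)$ others. ∎

### 3.3 Quantum speedup for rounding a combination of data points

Let $w=\sum_{t\le T}\lambda_tX_{i_t}$, with real weights satisfying $\sum_t|\lambda_t|\le\Lambda$. One coordinate of $w$ costs $O(T)$ queries, so Algorithm 1 would use $\tilde O(T\sqrt d/h)$ queries. We now replace $T$ by $\Lambda$.

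**Estimating many coordinates.** Let $Y$ be the random vector that equals $\operatorname{sgn}(\lambda_t)X_{i_t}$ with probability $|\lambda_t|/\Lambda$, and equals zero with the remaining probability. Then $w=\Lambda\,\mathbb EY$. For $S\subseteq[d]$ put $\mu(S)=\sum_{j\in S}\mathbb EY_j^2$, so that $\mu([d])\le1$.

**Lemma 4.** *Given a list of length $N$ for $S$ and a number $0<\eta\le\Lambda$, one can output an explicit $\tilde w$ supported on $S$ with $|\tilde w_j-w_j|\le\eta$ for all $j\in S$. Outside an event of any prescribed probability, this succeeds and uses*
$$\tilde O\Big(\sqrt{N\Lambda/\eta}+\frac\Lambda\eta\sqrt{N\mu(S)}\Big)$$
*queries. The value of $\mu(S)$ need not be known.*

*Proof.* We split the entries by magnitude, as in [Hei02, Mon15]. Put $\zeta=\eta/\Lambda$ and $\ell=\lceil\log_2(2/\zeta)\rceil$. For $a\in\{1,\frac12,\dots,2^{1-\ell}\}$ and $s\in\{\pm1\}$, let
$$Y_j^{a,s}=\frac{sY_j}a\,\mathbf 1[a/2<sY_j\le a].$$
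Then $\big|Y_j-\sum_{a,s}saY_j^{a,s}\big|\le2^{-\ell}\le\zeta/2$.

Fix $a$ and $s$, and let $p_j=\mathbb EY_j^{a,s}$, with probability zero for blanks. A superposition over $t$, a constant number of queries and a controlled rotation raise a flag with probability $p_j$. The nonzero values of $Y_j^{a,s}$ exceed $1/2$, so $\mathbb EY_j^2\ge a^2p_j/2$. Hence $P\le2\mu(S)/a^2$.

Apply Lemma 3 with $\beta=\zeta/(4\ell a)$, which is less than 1. The cost is
$$\tilde O\big(\sqrt{N/\zeta}+\sqrt{N\mu(S)}/\zeta\big).$$
Each of the $2\ell$ pairs $(a,s)$ contributes an error of at most $a\beta=\zeta/(4\ell)$. So we obtain every $\mathbb EY_j$ within $\zeta$, and we multiply by $\Lambda$. ∎

**Quantum algorithm with $\tilde O(\Lambda\sqrt d/h)$ cost.** As a function of $w_j$, the value in (3) changes only at the points $\pm h(U_j+m)$ with $m=0,1,2,\dots$. Let $\Delta_j(x)$ be the distance from $x$ to the nearest of these points.

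**Theorem 4.** *For $0<h\le\Lambda$, Algorithm 2 outputs $R_h(w)$ explicitly at an average cost of $\tilde O(\Lambda\sqrt d/h)$ queries to $O_X$.*

> **Algorithm 2: Rounding a combination of data points.**
>
> 1. Draw the dither of Lemma 2. Set $v=0$, $S_0=[d]$ and $K=\lceil\log_2(10d/\delta)\rceil$.
> 2. For $k=0,\dots,K$:
>    - Apply Lemma 4 to $S_k$ with precision $\eta_k=h2^{-k}$, obtaining $\tilde w$. Set $H=\emptyset$.
>    - For each $j$ with $\tilde w_j\ne0$: if $\Delta_j(\tilde w_j)>\eta_k$, set $v_j=R_h(\tilde w)_j$; otherwise add $j$ to $H$.
>    - Set $S_{k+1}=I(2^{-k})\cup H$. Its list is the list for $I(2^{-k})$, followed by the remaining elements of $H$.
> 3. Output $v$.

*Proof.* Choose the failure probabilities in Lemmas 2 and 4 to sum to at most $\delta/2$, and consider a run with no such failure.

For fixed $x$ we have $\Delta_j(x)\ge h\cdot\operatorname{dist}(|x|/h-U_j,\mathbb Z)$, so $\Pr[\Delta_j(x)\le uh]\le2u$. Since $\Delta_j$ is 1-Lipschitz,
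$$S_{k+1}\subseteq S^*_{k+1}:=\{j:\ U_j\le2^{-k}\ \text{ or }\ \Delta_j(w_j)\le2\eta_k\}.$$
The set $S_{k+1}^*$ depends only on the dither, and it contains each $j$ with probability at most $5\cdot2^{-k}$.

We first prove correctness. If $\Delta_j(\tilde w_j)>\eta_k$, then $w_j$ and $\tilde w_j$ round to the same value. So every value ever assigned to $v_j$ is correct. The set $S_{K+1}^*$ is empty except with probability $\delta/2$. When it is empty, each $j$ lies in $S_k\setminus S_{k+1}$ for some $k$. If $\tilde w_j\ne0$ in that round, then $v_j$ is assigned. If $\tilde w_j=0$, then $|w_j|\le\eta_k<hU_j$, so the default value zero is correct.

We now bound the cost. Put $S_0^*=[d]$. The list for $S_k$ has length at most $N_k=8rd2^{-k}+|S_k^*|$, and
$$\mathbb EN_k=\tilde O(d2^{-k}),\qquad\mathbb E\mu(S_k^*)\le10\cdot2^{-k}.$$
By Lemma 4 and Cauchy–Schwarz, round $k$ has average cost
$$\tilde O\Big(\sqrt{d2^{-k}\cdot\Lambda2^k/h}+\frac{\Lambda2^k}h\sqrt{d2^{-k}\cdot2^{-k}}\Big)=\tilde O\Big(\frac{\Lambda\sqrt d}h\Big),$$
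where we used $h\le\Lambda$. Summing over the $K+1$ rounds finishes the proof. ∎

**Remark 1.** If the weights and the set $H$ are kept in quantum-readable classical memory, the running time obeys the same bound after $\tilde O(T)$ preprocessing.

### 3.4 Proof of the upper bounds in Theorems 1 and 2

Let $w$ be a succinct classifier of margin $\gamma$. Choose $r=O(\log n)$ with $(n+1)2^{1-r}\le1/100$, and set
$$\xi=\frac1{10\gamma\kappa},\qquad\tau=\frac1{100\rho^2\kappa},\qquad h=\min\Big\{\frac\xi{\sqrt r},\ \frac{\max\{\tau,\sqrt\tau\}}{\sqrt d}\Big\},$$
with $\tau=\infty$ if $\rho=0$. Note that $\xi\le\gamma/10$. Let $v=R_h(w)$.

By Lemma 1(a), with probability at least $0.99$ we have $|\langle x,v-w\rangle|\le\xi$ for all $x\in\{w,X_1,\dots,X_n\}$. By Lemma 1(b), $\mathbb E\|v-w\|^2\le\tau$, so $\|v-w\|^2\le50\tau$ with probability at least $0.98$. When both events hold, every $X_iv$ is at least $\gamma-\xi>0$, and
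$$(X_iv)^2\ge\gamma^2-2\gamma\xi=\rho^2+\frac{0.8}\kappa,\qquad
\rho^2\|v\|^2\le\rho^2\big(1+2\xi+\|v-w\|^2\big)\le\rho^2+\frac{0.7}\kappa.$$
Therefore $\operatorname{mar}(v)>\rho$.

Since $\kappa^{-1}+\rho^2=\gamma^2$, we have
$$\min\{\rho^2\kappa,\rho\sqrt\kappa\}=\frac{\rho^2\sqrt\kappa}{\max\{\kappa^{-1/2},\rho\}}\le\frac{\sqrt2\,\rho^2\sqrt\kappa}\gamma.$$
It follows that
$$\frac{\sqrt d}h=O\Big(\gamma\kappa\sqrt{d\log n}+\frac{\rho^2\sqrt\kappa}\gamma\,d\Big).\tag{4}$$
By (2), Theorem 4 applies with $\Lambda=1/\gamma$, and it gives the bound (1). Counting subroutine failures and the cutoff, the success probability exceeds $9/10$. This proves the upper bound in Theorem 2.

For Theorem 1, use Proposition 1 to obtain a succinct classifier of margin $3\gamma/4$ with $T=O(\log n)$. Apply the argument above with $3\gamma/4$ in place of $\gamma$, so that $\kappa=O(1)$. Compute the rounding by Algorithm 1, where each coordinate of $w$ takes time $\tilde O(1)$. By (4), the total time is $\tilde O(\sqrt n+\sqrt d+\rho^2d)$. The success probability is at least $\frac23\cdot\frac9{10}=\frac35$. ∎

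**Remark 2.** For general $\gamma$ and $\rho=\gamma-\epsilon$, train with accuracy $\epsilon/2$ and then use Algorithm 2. This increases $\kappa$ by a factor of at most 4. The total query cost is
$$\tilde O\Big(\frac{\sqrt n}{\epsilon^4}+\frac{\sqrt d}{\epsilon^7}+\frac{\rho^2}{\gamma^2}\cdot\frac d{\sqrt{\gamma\epsilon}}\Big).$$
The last term is optimal. We make no optimality claim for the powers of $\epsilon$ inherited from Proposition 1.

**Remark 3.** Lemma 1(a) also applies to test points. For any distribution of labelled points $(x,y)$ with $x\in\mathbb B_d$, the expected error of $v$ is at most $\Pr[y\langle x,w\rangle\le\xi]+2^{1-r}$. So $v$ inherits the margin-based generalization guarantees of $w$, although its own margin is smaller.

## 4 Applications

### 4.1 Kernel methods

For the kernel $\langle a,b\rangle^q$, the features are the tensors $y_iX_i^{\otimes q}$, where the labels $y_i\in\{\pm1\}$ are given by an oracle. Margins and succinct classifiers are defined using these features, and (2) still holds. Corollary 1 of [LCW19] trains such a classifier, with $T=\tilde O(1)$ terms when the accuracy is constant.

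**Theorem 5.** *Fix constants $q\ge1$ and $\gamma\in(0,1/2]$, and let $0\le\rho\le\gamma/2$. Given a succinct kernel classifier of margin $\gamma$ with $T=\tilde O(1)$ terms, one can output a tensor $V$ of margin greater than $\rho$ in time $\tilde O(\sqrt d+\rho^{2/q}d)$, with probability at least $9/10$. The tensor is a linear combination of the $q$-th tensor powers of $T$ explicit vectors.*

*Proof.* Put $\nu=(\gamma^2/(3\rho))^{1/q}$, with $\nu=\infty$ if $\rho=0$. If $\nu<2$, then $\rho=\Omega(1)$ and we read the $T$ rows in full. Otherwise set
$$\xi=\frac{\gamma^2}{q2^q},\qquad h=\min\Big\{\frac\xi{\sqrt r},\ \frac{\nu^2}{200T\sqrt d}\Big\}.$$
Compute $v_t=R_h(X_{i_t})$ for each $t$ by Algorithm 1, and output $V=\sum_t\lambda_ty_{i_t}v_t^{\otimes q}$. The time is $\tilde O(T\sqrt d/h)=\tilde O(\sqrt d+\rho^{2/q}d)$.

With probability at least $0.99$, each $X_iv_t$ is within $\xi$ of $\langle X_i,X_{i_t}\rangle$. Both numbers lie in $[-2,2]$, so their $q$-th powers differ by at most $q2^{q-1}\xi=\gamma^2/2$. By (2), $y_i\langle X_i^{\otimes q},V\rangle\ge\gamma/2$ for all $i$.

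With probability at least $0.98$, $\sum_t\|v_t-X_{i_t}\|^2\le\nu^2/4$. Then $\|v_t\|\le1+\nu/2\le\nu$ for all $t$, and so $\rho\|V\|\le\gamma/3$. Hence the margin exceeds $\rho$. ∎

### 4.2 Ridge regression

Let $y\in[-1,1]^n$ be given by an oracle, and define
$$L(v)=\frac1n\sum_i(X_iv-y_i)^2,\qquad L^*=\min_{w\in\mathbb B_d}L(w).$$

**Theorem 6.** *Let $0<\epsilon\le1/4$ and $B\ge2$. With probability at least $9/10$, one can output an explicit $v$ with $\|v\|\le B$ and $L(v)\le L^*+\epsilon$ using*
$$\tilde O\Big(\sqrt d\,\mathrm{poly}(1/\epsilon)+\frac d{\epsilon B^2}\Big)$$
*quantum queries.*

*Proof.* We simulate stochastic gradient descent on the coefficients of a combination of rows, and then round.

Let $T=\lceil(400/\epsilon)^2\rceil$ and $\eta=1/(4\sqrt T)$. Draw $i_1,\dots,i_T$ independently and uniformly, and let $\Pi$ be the projection onto $\mathbb B_d$. Define
$$w_1=0,\qquad w_{t+1}=\Pi\big(w_t-2\eta(X_{i_t}w_t-y_{i_t})X_{i_t}\big).\tag{5}$$
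The gradients have norm at most 4, so the regret is at most $1/(2\eta)+8\eta T=4\sqrt T$ [Zin03]. Hence the average iterate $\bar w\in\mathbb B_d$ satisfies $\mathbb EL(\bar w)-L^*\le\epsilon/100$. By Markov's inequality, $L(\bar w)\le L^*+\epsilon/2$ with probability at least $0.98$.

Put $\Lambda=6\eta T=O(1/\epsilon)$ and $\zeta=\epsilon/(300T\Lambda^2)$. We estimate the Gram matrix of the sampled rows within $\zeta$ in each entry. For rows $x,x'$ we have $\langle x,x'\rangle=d(a_+-a_-)$, where
$$a_\pm=\frac1d\sum_j\frac{(x_j\pm x_j')^2}4\le\frac1d.$$
By (E2) with $\beta=\zeta/(2d)$, all entries together cost $\tilde O(T^2\sqrt d/\zeta)$ queries.

Run (5) on coefficient vectors, taking inner products and squared norms from the estimated Gram matrix. Call the resulting vectors $\hat w_t$. We claim that the coefficients of $\hat w_t$ have $\ell^1$-norm at most $6\eta(t-1)$, and that
$$\|\hat w_t-w_t\|\le3(t-1)\Lambda^2\zeta\le\epsilon/100.$$
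Assume this for $t$. The estimated residual has error at most $\Lambda\zeta$ and absolute value at most 3, which gives the first claim for $t+1$. The normalizing factor $\max\{1,\|\cdot\|\}$ in $\Pi$ has error at most $\Lambda^2\zeta$. So the simulated step differs from the exact step at $\hat w_t$ by at most $2\eta\Lambda\zeta+\Lambda^2\zeta\le3\Lambda^2\zeta$. The exact step is nonexpansive because $\eta\le1$, which gives the second claim.

Let $\hat w$ be the average of $\hat w_1,\dots,\hat w_T$. Compute $v=R_h(\hat w)$ by Algorithm 2 with
$$h=\min\Big\{\frac\epsilon{100\sqrt r},\ \frac{B^2}{250\sqrt d}\Big\}.$$
This costs $\tilde O(\sqrt d/\epsilon^2+d/(\epsilon B^2))$ queries. By Lemma 1, with probability at least $0.97$ we have both $|X_i(v-\bar w)|\le\epsilon/50$ for all $i$ and $\|v-\hat w\|\le0.45B$. The first bound gives $L(v)\le L(\bar w)+\epsilon/10$. The second gives $\|v\|\le1.01+0.45B\le B$. ∎

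## 5 Quantum lower bounds

In this section $Q$ is the number of queries, and the output may be any function of the final measurement outcome. We use the following form of the hybrid argument [BBBV97]. If a random oracle differs from a fixed oracle at each position with probability at most $p$, then the two final states have expected distance at most $2Q\sqrt p$.

### 5.1 Linear classification

We need to bound a very weak correlation with many hidden signs, each of which is expensive to locate. We do this with a progress measure in the style of the adversary method [Amb02].

**Lemma 5.** *Let $kb\le D$. Let $Z$ be uniform among the matrices in $\{0,\pm1\}^{k\times D}$ with exactly $b$ nonzero entries in each row and at most one in each column, and put $z=\sum_iZ_i$. Suppose that each entry of the oracle is a fixed function of at most one entry of $Z$. Let a $Q$-query algorithm output $u\in\mathbb R^D$, and put $\Phi_0=16Q\sqrt{b/D}$.*

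*(a) If always $\|u\|_\infty\le1$, then $\mathbb E\langle u,z\rangle\le2\sqrt{kb\,\Phi_0}$.*

*(b) If always $\|u\|\le1$, then $\mathbb E\langle u,z\rangle^2\le4+8\Phi_0$.*

*Proof.* For $(j,l)\in[D]^2$, obtain $Z'$ from $Z$ by exchanging columns $j$ and $l$ and multiplying each of them by a fresh uniform sign. If $j=l$, use one sign. For fixed $j$ and $l$, the pairs $(Z,Z')$ and $(Z',Z)$ have the same distribution, and $\mathbb E[z_j\mid Z']=0$.

Let $\psi$ and $\psi'$ be the purified states of the algorithm on $Z$ and $Z'$, and define
$$\Phi=\frac1D\sum_{j,l}\mathbb E\|\psi-\psi'\|^2.$$
Initially $\Phi=0$, and only queries change it.

*Growth of $\Phi$.* Just before a query, let $\alpha_{ij}$ be the norm of the part of $\psi$ that queries $Z_{ij}$, and define $\alpha'_{ij}$ from $\psi'$ in the same way. The query increases $\|\psi-\psi'\|^2$ by at most $4\sum_c\alpha_c\alpha'_c$, where $c$ runs over the cells in which $Z$ and $Z'$ differ. Such a cell lies in column $j$ or column $l$, and it is nonzero in $Z$ or in $Z'$. By symmetry, these four possibilities give the same bound after summing over $j$ and $l$.

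Now $Z'_{ij}\ne0$ exactly when $Z_{il}\ne0$. So $\Phi$ increases by at most
$$\frac{16}D\sum_{i,j,l}\mathbb E\big[\mathbf 1[Z_{il}\ne0]\,\alpha_{ij}\alpha'_{ij}\big]
\le16\Big(\frac1D\sum_{i,j,l}\mathbb E\big[\mathbf 1[Z_{il}\ne0]\,\alpha_{ij}^2\big]\Big)^{1/2}\Big(\frac1D\sum_{i,j,l}\mathbb E\,(\alpha'_{ij})^2\Big)^{1/2}.$$
The first bracket is at most $b/D$, because each row has $b$ nonzero entries and $\sum_{i,j}\alpha_{ij}^2\le1$. The second is at most 1, because $Z'$ is distributed as $Z$ for every $(j,l)$. Thus $\Phi\le\Phi_0$ at the end of the algorithm.

*From $\Phi$ to correlations.* Regard $u_1,\dots,u_D$ as commuting observables on the final state. Let $M$ be any observable determined by $(j,l,Z')$. Then $\mathbb E[z_j\langle\psi'|M|\psi'\rangle]=0$. Subtracting this gives
$$\mathbb E\big[z_j\langle\psi|M|\psi\rangle\big]\le\mathbb E\big[|z_j|\,\|\psi-\psi'\|\,(\|M\psi\|+\|M\psi'\|)\big].\tag{6}$$

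For (a), take $M=u_j$, sum (6) over $j$, and average over $l$. Since $\sum_jz_j^2=kb$, Cauchy–Schwarz gives $\mathbb E\langle u,z\rangle\le2\sqrt{kb\,\Phi}$.

For (b), put $G=\langle u,z\rangle$ and $g=(\mathbb EG^2)^{1/2}$. Let $G_{jl}=\sum_{s\notin\{j,l\}}z_su_s$, which is the same observable for $Z$ and for $Z'$. Then
$$G^2=\frac1D\sum_{j,l}z_ju_jG_{jl}+\sum_jz_j^2u_j^2+\frac1D\sum_{j\ne l}z_jz_lu_ju_l\le\frac1D\sum_{j,l}z_ju_jG_{jl}+2.$$
Take $M=u_jG_{jl}$. Since $|G_{jl}|\le|G|+\sqrt2$ and $\sum_ju_j^2\le1$,
$$\frac1D\sum_{j,l}\mathbb E\|M\psi\|^2\le(g+\sqrt2)^2.$$
By symmetry the same bound holds for $\psi'$. Now (6) and Cauchy–Schwarz give $g^2-2\le2\sqrt\Phi\,(g+\sqrt2)$. Hence $g\le\sqrt2+2\sqrt\Phi$, and so $g^2\le4+8\Phi$. ∎

**Proof of the lower bound in Theorem 2.** Write $\rho=\gamma\cos\theta$ with $0<\theta\le\pi/2$, so that $\kappa=(\gamma\sin\theta)^{-2}$. For an angle $\phi$ with $\theta\le\phi\le\min\{2\theta,\pi/2\}$, put
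$$k=\Big\lfloor\frac3{4\gamma^2\sin^2\phi}\Big\rfloor.$$
Then $\kappa/8\le k\le3\kappa/4$, so $k<\min\{n,d\}$. For $Z$ as in Lemma 5 with $D\le d-1$, define
$$X_i=\Big(\gamma\cos\phi,\ \ \gamma\sin\phi\sqrt{k/b}\;Z_i\Big),\qquad i\in[k].\tag{7}$$
Pad with zero columns and with copies of the first row. Each row has squared norm at most $\frac14+\frac34=1$. The vector
$$w=\frac1{k\gamma}\sum_{i\le k}X_i=\Big(\cos\phi,\ \sin\phi\,\frac z{\sqrt{kb}}\Big)$$
has norm 1 and satisfies $X_iw=\gamma$ for all $i$. Its succinct description does not depend on $Z$, so we may hand it to the algorithm.

Normalize the output $v$ to unit length. Let $v_0$ be its first coordinate and let $v'$ be its restriction to the columns of $Z$. We use two choices of parameters.

- *Sparse rows: $\phi=\theta$, $b=1$, $D=d-1$.* If $\operatorname{mar}(v)>\rho$, then $X_iv>\rho\ge\rho v_0$, so $Z_iv'>0$ for every $i$. The vector $u=\operatorname{sgn}(v')$ therefore has $\langle u,z\rangle=k$ on success, and it always has $\langle u,z\rangle\ge-k$. Lemma 5(a) gives $k/5\le8\sqrt{kQ}\,D^{-1/4}$, that is,
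$$Q\ge k\sqrt D/1600=\Omega(\kappa\sqrt d).\tag{8}$$

- *Dense rows: $\phi=\min\{2\theta,\pi/2\}$, $b=\lfloor(d-1)/k\rfloor$, $D=kb\ge d/2$.* If $\operatorname{mar}(v)>\rho$, then averaging over the first $k$ rows gives $\langle w,v\rangle>\cos\theta$. The angle between $w$ and $(0,z)$ is $\pi/2-\phi$. By the triangle inequality for angles,
$$\langle v',z\rangle>\sqrt D\,\sin(\phi-\theta).$$
If $\theta\ge\pi/4$, then $\sin(\phi-\theta)=\cos\theta$ and $\|v'\|\le1$. If $\theta<\pi/4$, then $\sin(\phi-\theta)\ge0.9\,\theta$ and $\|v'\|\le\sin\phi+\|v-w\|\le3\theta$. Let $u=v'/\|v'\|$, or $u=0$ if $v'=0$. In both cases $\langle u,z\rangle\ge0.3\sqrt D\cos\theta$ on success. Lemma 5(b) gives $0.054\,D\cos^2\theta\le4+128Q/\sqrt k$, that is,
$$Q+\sqrt\kappa=\Omega\big((\rho/\gamma)^2\sqrt\kappa\,d\big).\tag{9}$$

By (8), $\sqrt\kappa=O(Q)$. So (8) and (9) together prove the lower bound in (1). ∎

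**Proof of the lower bounds in Theorem 1.** Here $\kappa\le2/\gamma^2$, and the preceding proof gives $\Omega(\sqrt d+\rho^2d)$.

For the dependence on $n$, let every row be $e_1$, except for one uniformly random row equal to $-\frac12e_1+s\frac{\sqrt3}2e_2$, where $s$ is a uniform sign. The data have margin $1/2$. Every separator has $v_1>0$ and therefore $sv_2>0$, so it reveals $s$. Comparing with the oracle whose rows all equal $e_1$, the hybrid argument bounds the success probability by $\frac12+O(Q/\sqrt n)$.

A classical algorithm meets the special row with probability at most $Q/n$, and otherwise it can only guess $s$. So it needs $\Omega(n)$ queries. If instead every row equals $se_j$ for a uniformly random $j$, the same reasoning gives $\Omega(d)$. ∎

For $\rho\le\gamma/2$, Lemma 1(c) and (4) show that our output has $O(\sqrt{d\log n}/\gamma+\rho^2d/\gamma^2)$ nonzero coordinates in expectation. No amount of computation can do much better.

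**Proposition 2.** *Let $\gamma\le1/2$ and $d\ge1/\gamma^2$. There are $d$ points in $\mathbb B_d$ with margin $\gamma$ such that $\operatorname{mar}(v)>\rho\ge0$ implies $\|v\|_0\ge\max\{\sqrt d/(3\gamma),\ \rho^2d/\gamma^2\}$.*

*Proof.* Let $a=(1,\dots,1)/\sqrt d$ and $X_j=\gamma a+\frac12(a/\sqrt d-e_j)$. The second summand is orthogonal to $a$ and averages to zero over $j$. So $\|X_j\|\le1$ and $X_ja=\gamma$, and the rows average to $\gamma a$.

If $\operatorname{mar}(v)>\rho$, then $\rho\|v\|<\gamma\langle a,v\rangle\le\gamma\|v\|\sqrt{\|v\|_0/d}$. This proves the second bound and shows that $S=\sum_jv_j>0$. The largest coordinate satisfies $v_j\ge S/\|v\|_0$. For this $j$,
$$0<X_jv\le\frac{3\gamma S}{2\sqrt d}-\frac S{2\|v\|_0},$$
which proves the first bound. ∎

### 5.2 Kernel methods

**Theorem 7.** *In the setting of Theorem 5, outputting any description of a tensor of margin greater than $\rho$ that does not refer to $X$ requires $\Omega(\sqrt d+\rho^{2/q}d/\log d)$ quantum queries.*

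*Proof.* First take the points $e_j$ and $e_l$ with labels $+1$ and $-1$, where $(j,l)$ is a uniformly random pair of distinct indices. The weights $\lambda_1=\lambda_2=1/\sqrt2$ give margin $1/\sqrt2$. A fixed tensor cannot be correct for both $(j,l)$ and $(l,j)$. Comparing with the zero oracle, the success probability is at most $\frac12+O(Q/\sqrt d)$. Hence $Q=\Omega(\sqrt d)$.

Next take the single point $z/\sqrt d$ with label $+1$, where $z\in\{\pm1\}^d$ is uniform. A unit tensor $V$ is correct exactly when
$$f_V(z):=\langle V,z^{\otimes q}\rangle>\rho d^{q/2}.$$
We use the dimension argument of [FGGS99]. The final state is a vector-valued polynomial of degree at most $Q$ in $z$. It therefore lies in a fixed subspace of dimension at most $(d+1)^Q$. Let $\Pi$ project onto this subspace. An outcome with measurement operator $E$ has probability at most $\operatorname{tr}(\Pi E)$ for every $z$. Summing over outcomes, the success probability is at most
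$$(d+1)^Q\sup_{\|V\|=1}\Pr_z\big[f_V(z)>\rho d^{q/2}\big].\tag{10}$$

The Fourier coefficient of $f_V$ at a set $S$ of size $s$ is the sum of the entries of $V$ whose indices of odd multiplicity form exactly $S$. There are at most $q!\,d^{(q-s)/2}$ such entries. By Cauchy–Schwarz, the degree-$s$ part $f_s$ satisfies $\|f_s\|_2^2\le q!\,d^{(q-s)/2}$. Hypercontractivity states that $\|f_s\|_p\le(p-1)^{s/2}\|f_s\|_2$ for $p\ge2$ [OD14, Theorem 9.21]. Thus
$$\|f_V\|_p\le C_q\max\{p,\sqrt d\}^{q/2},\qquad C_q=(q+1)\sqrt{q!}.$$

Take $p=2+Q\ln(d+1)$. If $\rho d^{q/2}>eC_q\max\{p,\sqrt d\}^{q/2}$, then Markov's inequality bounds (10) by $e^{-2}<3/5$. Therefore $\rho^{2/q}d=O(Q\log d+\sqrt d)$. Together with $Q=\Omega(\sqrt d)$, this proves the theorem. ∎

### 5.3 Ridge regression

**Theorem 8.** *For $d\ge1/\epsilon^2$, the task in Theorem 6 requires $\Omega(\sqrt d+d/(\epsilon B^2))$ quantum queries, already for $n=\Theta(1/\epsilon^2)$.*

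*Proof.* Let every $y_i$ equal 1. If all rows equal $se_j$, for a uniform sign $s$ and a uniform index $j$, then $L^*=0$ and a correct output has $sv_j>0$. Lemma 5(a) with $k=b=1$ gives $Q=\Omega(\sqrt d)$.

Next use (7) with $\gamma=2\epsilon$, $\phi=\pi/2$, $n=k$, $b=\lfloor(d-1)/k\rfloor$ and $D=kb$. The rows average to $\gamma w$, and $L^*\le L(w)=(1-\gamma)^2$. By Jensen's inequality, a correct output satisfies
$$(1-\gamma\langle w,v\rangle)^2\le L(v)\le(1-\gamma)^2+\gamma/2\le(1-\gamma/2)^2.$$
Hence $\langle w,v\rangle\ge1/2$. Let $u$ be the restriction of $v/B$ to the columns of $Z$, or $u=0$ if $\|v\|>B$. Then $\langle u,z\rangle\ge\sqrt D/(2B)$ on success. Lemma 5(b) gives
$$0.15\,D/B^2\le4+128Q/\sqrt k.$$
Since $\sqrt k=\Theta(1/\epsilon)=O(\sqrt d)=O(Q)$, the theorem follows. ∎

## 6 Conclusion

We determined the quantum cost of writing down a linear classifier. On data of constant margin, an explicit separator of margin $d^{-1/4}$ costs no more than the pointers returned by earlier algorithms, and a larger margin $\rho$ adds a cost of order $\rho^2d$. The same rounding gives tight trade-offs for polynomial kernels and for ridge regression.

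Several questions remain open.

- Proposition 2 uses $n=d$ points. When $n$ is much smaller than $d$, how sparse a separator can be found with $\tilde O(\sqrt n+\sqrt d)$ queries?
- Algorithm 2 searches over a stored set of undecided coordinates. Can the bound (1) be attained in time without QRAM when $\gamma$ is not constant?
- The threshold margin for the degree-$q$ kernel is $d^{-q/4}$. What is the trade-off for kernels that mix infinitely many degrees, such as the Gaussian kernel on the sphere?
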